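# Causal Inference Using Factor Models without Control Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Wang (2026) represent a policy as a break in factor loadings and learn the factors from a large group of never-treated units. We show that under staggered adoption no such group is needed, even at dates long after the last unit has adopted. With $r$ factors, the information in a rollout is measured by one number, $M$. It is the least number of unit-time cells whose treatment status differs from that of the median adopter once $r-1$ units and $r-1$ dates are deleted. Under regularity conditions, systematic effects are identified if and only if $M\ge1$, and consistently estimable if and only if $M\to\infty$. The optimal variance for a unit-time effect has order $1/n+1/T+1/M$. An estimator built from principal components and linear regressions gives feasible confidence intervals and attains the Gaussian efficiency bound, however slowly $M$ grows.

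## 1. Introduction

Panel methods for policy evaluation learn about common shocks from units that have not been treated. This is true of difference-in-differences, synthetic control, and interactive fixed effects (Xu, 2017). Many policies, however, eventually reach every unit. The usual analysis must then stop at the last adoption date, which leaves long-run effects unestimated.

Bai and Wang (2026) propose a factor model for both potential outcomes. In their benchmark, the policy changes a unit's loadings but not the factors, and the target is the resulting change in the common component. They estimate the factors from never-treated units, whose number must diverge. We ask whether their model needs such units at all.

Treated outcomes load on the same factors as untreated ones, so they reveal those factors up to a rotation. What is missing is the $r\times r$ matrix that aligns the rotation after adoption with the rotation before it. If all units adopt together, this matrix is lost. If the dates differ, a unit whose status stays fixed while others adopt carries information about it, whether or not that unit is treated.

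We determine how much staggering is required, in three steps. First, we give a necessary and sufficient condition for identification: in every $r+1$ consecutive periods, at least $r$ units must keep their treatment status. Second, we construct an asymptotically normal estimator, with a heteroskedasticity-robust standard error, for every rollout with $M\to\infty$. Third, we show that consistency is impossible when $M$ is bounded, and that otherwise the estimator is efficient under Gaussian errors, including the constant.

The threshold is abrupt. A rollout in $r$ equal consecutive waves identifies no effect after the last wave. A rollout in $r+1$ waves delivers the rate $\min(\sqrt n,\sqrt T)$ that a large control group would deliver.

Section 2 sets out the model and discusses related methods. Section 3 treats identification, and Section 4 treats estimation, inference, and efficiency. Section 5 works through three designs, and Section 6 concludes. Assumptions and proofs are in the Appendix.

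## 2. Modeling the Potential Outcomes under Staggered Adoption

For units $i=1,\dots,n$ and dates $t=1,\dots,T$, the Bai–Wang model without covariates and its systematic effect are
$$
Y_{it}(d)=\lambda_i(d)'f_t+\varepsilon_{it}(d),\qquad \tau^*_{it}=[\lambda_i(1)-\lambda_i(0)]'f_t. \tag{2.1}
$$
The number of factors $r$ is fixed and known. The factors are unrestricted parameters, and a unit intercept counts as one of them.

Let $g_i$ be the last untreated date of unit $i$, so that $D_{it}=1\{t>g_i\}$. Order the units so that $g_1\le\dots\le g_n\le T$. Never-treated units ($g_i=T$) are allowed but not required. The two *spells* of unit $i$ are $\{t\le g_i\}$ and $\{t>g_i\}$. We observe
$$
Y_{it}=\mu_{it}+\varepsilon_{it},\qquad \mu_{it}=\lambda_i(D_{it})'f_t,\qquad \varepsilon_{it}=\varepsilon_{it}(D_{it}).
$$
The parameter $\theta$ collects the factors and the loadings of all nonempty spells. We condition on $\theta$ and on the adoption dates, so adoption may depend on loadings and factors.

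Let $m=\lceil n/2\rceil$ be the median adopter and put $s=g_m$. Call cell $(i,t)$ *discordant* if $D_{it}\ne D_{mt}$. The discordant cells form two staircases,
$$
\mathcal S_1=\{(i,t):g_i<t\le s\},\qquad \mathcal S_0=\{(i,t):s<t\le g_i\}.
$$

**Definition.** $M$ is the least number of discordant cells that remain after deleting $r-1$ units and $r-1$ dates.

Suppose $n\ge2r$ and $r\le s\le T-r$. Within each staircase the rows are nested, and so are the columns. The minimum is therefore attained by deleting extreme units and dates adjacent to $s$. For $0\le j,k\le r-1$, delete the first $j$ units, the last $r-1-j$ units, and the dates $s+k-r+2,\dots,s+k$. Let $Q_{jk}$ be the set of discordant cells left. Then
$$
M=\min_{j,k}N_{jk},\qquad N_{jk}=|Q_{jk}|.
$$

### 2.1. Relationship with Difference-in-Differences

Estimators such as that of Callaway and Sant'Anna (2021) use only never-treated or not-yet-treated comparison units. Already-treated units give biased comparisons when effects vary over time (Goodman-Bacon, 2021). In (2.1), effects vary over time only through the common factors, and this is what makes already-treated units usable.

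Botosaru, Giacomini, and Weidner (2023) handle universal adoption by forecasting untreated outcomes from their own past. Here the later factors are recovered from contemporaneous outcomes and need not be forecastable.

### 2.2. Relationship with Matrix Completion

Athey et al. (2021), Bai and Ng (2021), and Yan and Wainwright (2024) complete the matrix of untreated outcomes. The last paper obtains entrywise intervals with optimal constants under staggered adoption. That matrix, however, has no observed entry once every unit has adopted.

Model (2.1) is instead a rank-$r$ matrix with two rows per unit. Pooling treatments in one low-rank array is also the idea of Agarwal, Shah, and Shen (2020). Bishop and Yu (2014) and Zheng and Tang (2024) complete matrices by aligning overlapping submatrices, and the sufficiency half of Proposition 1 is an argument of this kind. Zheng and Tang derive normal approximations for chains of large blocks whose overlaps can have size $r$. Here two large blocks may be joined only through an irregular set of cells whose number grows arbitrarily slowly.

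Chen, Xi, and Yu (2024) study arbitrary patterns for additive and rank-one matrices, using effective resistances and minimum cuts; see also Jochmans and Weidner (2019). For $r=1$, $M$ is the size of a cut in their graph, and our impossibility result is in the spirit of their lower bound. To our knowledge, the measure $M$ for $r\ge2$ and efficient inference whenever $M\to\infty$ are new.

## 3. Identification without Control Units

Fix a date $u$, vectors $\ell,\phi\in\mathbb R^r$, and a scalar $x$ with $1+x\phi'\ell\ne0$. Put $A=I+x\ell\phi'$. Replace $f_t$ by $Af_t$ for $t>u$, and replace every $\lambda_i(1)'$ by $\lambda_i(1)'A^{-1}$. Then $\mu_{it}$ changes by
$$
\begin{cases}
x\,(\lambda_i(0)'\ell)(\phi'f_t), & u<t\le g_i,\\[2pt]
-\dfrac{x}{1+x\phi'\ell}\,(\lambda_i(1)'\ell)(\phi'f_t), & g_i<t\le u,\\[2pt]
0, & \text{otherwise}.
\end{cases} \tag{3.1}
$$
For $t>u$, the effect $\tau^*_{it}$ changes by $-x(\lambda_i(0)'\ell)(\phi'f_t)$. We can choose $\ell$ orthogonal to any $r-1$ loadings and $\phi$ orthogonal to any $r-1$ factor values. This explains the deletions in the definition of $M$.

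A *window* is a set of $r+1$ consecutive dates. A *stayer* in a window is a unit whose treatment status is constant on it.

**Proposition 1.** *Let $n\ge r$ and $g_1\ge r$. Suppose any $r$ of the loading vectors are linearly independent, and so are any $r$ of the vectors $f_t$.*

*(a) If every window has at least $r$ stayers, the means $\mu$ determine $\tau^*_{it}$ for all $i$ and all $t>g_i$.*

*(b) Suppose the window $\{u,\dots,u+r\}$ has fewer than $r$ stayers. For every non-stayer $i$ and every $t\ge u+r$, all real values of $\tau^*_{it}$, with at most one exception, are compatible with $\mu$.*

*(c) If $n\ge2r$ and $s\le T-r$, the condition in (a) is equivalent to $M\ge1$.*

**Remark 1.** One may doubt that loadings adjust immediately. Suppose mean outcomes are unrestricted during a transition of known length after adoption. Then (a) and (b) hold, with the same proof, if a stayer is a unit that is untreated throughout the window or past its transition throughout the window.

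## 4. Estimation and Inference

Let $\mathcal I$ be a set of eventually treated units and let $\mathcal J\subseteq\{s+1,\dots,T\}$. Bars denote averages over $\mathcal I$ or $\mathcal J$. The target is the average of $\tau^*_{it}$ over $\mathcal I\times\mathcal J$:
$$
\tau=\tau(\theta)=\Delta'\bar f,\qquad \Delta=\bar\lambda(1)-\bar\lambda(0).
$$
Singletons give the unit-time effect.

### 4.1. The Estimator

*Step 1.* Extract $r$ principal components separately from the untreated block $\mathcal B_0=\{i\ge m,\ t\le s\}$ and the treated block $\mathcal B_1=\{i\le m,\ t>s\}$. Denote the estimates by $\check\lambda_i(d)$ and $\check f_t$.

*Step 2.* Use the discordant cells to compute the aligning matrix $\hat A$ of Appendix B.2. This takes at most $2r-1$ regressions and $2r$ linear systems of order $r$. Set $\hat f_t=\check f_t$ for $t\le s$ and $\hat f_t=\hat A\check f_t$ for $t>s$.

*Step 3.* As in Bai and Wang (2026), regress $Y_{it}$ on $\hat f_t$ within each spell to obtain $\hat\lambda_i(d)$. This gives $\hat\theta$ and residuals $\hat\varepsilon=Y-\mu(\hat\theta)$.

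*Step 4.* Let $Z(\theta)=\partial\mu/\partial\theta'$ and $w(\theta)=Z(Z'Z)^+\nabla\tau$, where $+$ denotes the Moore–Penrose inverse. With $\hat w=w(\hat\theta)$, set
$$
\hat\tau=\tau(\hat\theta)+\sum_{i,t}\hat w_{it}\hat\varepsilon_{it},\qquad \hat V=\sum_{i,t}\hat w_{it}^2\hat\varepsilon_{it}^2 .
$$

Step 4 is the classical one-step correction (van der Vaart, 1998, Section 5.7). No step requires nonlinear optimization.

### 4.2. Limiting Distribution

Write $w=w(\theta)$ and $V=\operatorname{Var}(w'\varepsilon)$, and define
$$
\rho^2=\frac1M+\frac1{|\mathcal I|T}+\frac1{n|\mathcal J|},\qquad
\delta^2=\log(nT)\Big(\frac1n+\frac1T\Big),\qquad
\nu^2=\delta^2+\frac1M .
$$
Let $\ell_j$ be a unit vector orthogonal to $\lambda_i(1)$ for the first $j$ units and to $\lambda_i(0)$ for the last $r-1-j$ units. Let $\phi_k$ be a unit vector orthogonal to $f_{s+k-r+2},\dots,f_{s+k}$. Put $\kappa_{jk}=(\bar\lambda(0)'\ell_j)(\phi_k'\bar f)$, and let $\kappa$ be its value at a pair with $N_{jk}=M$. Thus $\kappa$ measures the exposure of the target to the least detectable misalignment.

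**Proposition 2.** *Let Assumptions 1–3 in the Appendix hold, and let $M\to\infty$.*

*(a) We have $\hat\tau-\tau=w'\varepsilon+O_p(\nu^2)$. For constants $c,C>0$,*
$$
c\Big(\frac{\kappa^2}{M}+\frac{\|\bar f\|^2}{|\mathcal I|T}+\frac{\|\Delta\|^2}{n|\mathcal J|}\Big)\le V\le C\rho^2 .
$$
*In particular, $\hat\tau$ is consistent.*

*(b) If $\nu^2=o(V^{1/2})$, then $\hat V/V\to_p1$ and $\hat V^{-1/2}(\hat\tau-\tau)\Rightarrow N(0,1)$.*

*(c) For a unit-time effect, $V=V^{\rm reg}+V^f+O(\rho M^{-1/2})$. Here $V^{\rm reg}$ is the variance of the least-squares estimator of $\tau^*_{it}$ when all factors are known, and $V^f$ is its variance when all loadings are known.*

Call the target *nondegenerate* if $|\kappa|$ and $\|\Delta\|$ are bounded away from zero. Then $V\asymp\rho^2$, and the condition in (b) becomes $\delta^2=o(\rho)$. For a unit-time effect,
$$
V\asymp \frac1n+\frac1T+\frac1M,
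$$
and it suffices that $\log^2(nT)=o(\min(n,T))$. No rate is imposed on $M$. If also $\sqrt T\log(nT)/n\to0$, the bound on $\|\Delta\|$ can be dropped, which covers the null of no effect.

For a nondegenerate average over fixed fractions of units and dates, $V\asymp1/M$. Part (b) then requires $\sqrt M\log(nT)=o(\min(n,T))$.

The two terms in (c) are the variance components of Bai and Wang, with all $n$ units playing the role of controls. When $M/\min(n,T)\to\infty$, aligning the rotations therefore has no first-order cost for a nondegenerate unit-time effect.

### 4.3. Efficiency

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let the errors be i.i.d. $N(0,\sigma^2)$.*

*(a) Suppose $M$ is bounded and $|\kappa|$ is bounded away from zero. Then for no $\eta>0$ is there an estimator of $\tau$ that is uniformly consistent over $\{\vartheta:\|\vartheta-\theta\|_\infty\le\eta\}$.*

*(b) Suppose $M\to\infty$ and $\nu^2=o(V^{1/2})$. For every estimator sequence $\tau^\dagger$ and every $z>0$,*
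$$
\lim_{K\to\infty}\ \liminf_{n,T\to\infty}\ \sup_{\|\vartheta-\theta\|_\infty\le K\nu}
P_\vartheta\big(|\tau^\dagger-\tau(\vartheta)|>zV^{1/2}\big)\ \ge\ 2\Phi(-z),
$$
*where $\Phi$ is the standard normal distribution function. Equality holds for $\hat\tau$.*

## 5. Three Rollout Designs

Consider a nondegenerate unit-time effect.

*Consecutive waves.* A fixed number $k$ of equal cohorts adopt on consecutive dates. If $k\le r$, then $M=0$. If $k\ge r+1$, at least $r$ dates have $n/k$ or more discordant cells each. Hence $M\asymp n$ and $V\asymp1/n+1/T$.

*A holdback.* All units adopt together, except for $p<n/2$ units that are delayed by $q$ periods. Then
$$
M=(p-r+1)_+\,(q-r+1)_+ .
$$
Taking $q=T-s$ gives the Bai–Wang design with a large treated group. There, $r$ control units already yield $V\asymp1/n+1/T$. A temporary delay can do better. If $n=T$, delaying $n^{0.6}$ units by $n^{0.6}$ periods attains $V^{\rm reg}+V^f$ to first order.

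*A pioneer and a laggard.* Let $r=2$. One unit adopts $q$ periods before the rest, and another adopts $q$ periods after them. Then $M=q-1$, so the effect is consistently estimable whenever $q\to\infty$. Now suppose instead that one unit is never treated and a third of the sample is delayed by one period. The number of discordant cells has order $n+T$, yet $M=0$.

## 6. Conclusion

When treatment changes loadings and leaves the factors unchanged, variation in adoption dates can replace the control group. The number $M$, which is computable from the adoption dates and $r$, governs identification, consistency, and the optimal rate.

The results rely on the stability of treated loadings and on the invariance of the factors to the policy. The second restriction deserves scrutiny when adoption is universal. The inference theory also assumes independent errors, whereas Bai and Wang allow weak serial correlation. We have not established that extension.

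## Appendix A. Proof of Proposition 1

(a) Let $\theta^\dagger$ be any parameter with the same means. The first $r$ columns of $\mu$ are untreated and have rank $r$. Hence $f^\dagger_1,\dots,f^\dagger_r$ are independent. After a rotation, which changes no effect, $f^\dagger_t=f_t$ for $t\le r$. It follows that $\lambda^\dagger_i(0)=\lambda_i(0)$ for every $i$.

Suppose the factors agree before date $t$, and take $r$ stayers in $\{t-r,\dots,t\}$. Their means at the first $r$ of these dates show that their current loadings agree under $\theta$ and $\theta^\dagger$. Their means at $t$ then give $f^\dagger_t=f_t$. By induction all factors agree, and so does $\tau^*_{it}=\mu_{it}-\lambda_i(0)'f_t$.

(b) Choose $\ell$ orthogonal to the current loadings of the stayers, with $\lambda_i(0)'\ell\ne0$. Choose $\phi$ orthogonal to $f_{u+1},\dots,f_{u+r-1}$, with $\phi'f_t\neq0$. A unit treated at a date up to $u$ is a stayer, and so is a unit untreated at a date from $u+r$ on. Every entry of (3.1) therefore vanishes, while $\tau^*_{it}$ changes by a nonzero multiple of $x$. At most one value of $x$ is excluded.

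(c) If $N_{jk}=0$, each of the $n-r+1$ retained units has $s+k-r+1\le g_i\le s+k$. None of them is a stayer in the window that starts at $s+k-r+1$.

Conversely, suppose $\{u,\dots,u+r\}$ has fewer than $r$ stayers. The non-stayers are consecutive and number at least $n-r+1$, so they include unit $m$. Deleting the stayers and the dates $u+1,\dots,u+r-1$ leaves no discordant cell. ∎

## Appendix B. Proof of Proposition 2

### B.1. Notation Used in the Proof

Constants $c,C>0$ may change between lines but do not depend on $n$, $T$, or the design. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ is the largest absolute entry. Every $O_p$ bound is uniform over units, dates, and spells. Put $L=\log(nT)$.

Let $Q^d_{jk}=Q_{jk}\cap\mathcal S_d$, so that
$$
Q^1_{jk}=\{i\ge j+1,\ g_i<t\le s+k-r+1\},\qquad
Q^0_{jk}=\{i\le n-r+1+j,\ s+k+1\le t\le g_i\}.
$$
Define the enlargements
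$$
\bar Q^1_{jk}=\bigcup_{(i,t)\in Q^1_{jk}}[1,i]\times[t,s],\qquad
\bar Q^0_{jk}=\bigcup_{(i,t)\in Q^0_{jk}}[i,n]\times[s+1,t].
$$
Then $Q^d_{jk}\subseteq\bar Q^d_{jk}\subseteq\mathcal S_d$. When nonempty, $\bar Q^d_{jk}$ contains the *corner* $\mathcal C^d_{jk}$, where
$$
\mathcal C^1_{jk}=[1,j+1]\times[s+k-r+1,s],\qquad
\mathcal C^0_{jk}=[n-r+1+j,n]\times[s+1,s+k+1].
$$

### B.2. The Aligning Matrix

We carry the coordinates of block $\mathcal B_0$ across date $s$, one unit or one date at a time. Start from $j=k=0$, with $\tilde f_t=\check f_t$ for $t\le s$ and $\tilde\lambda_i=\check\lambda_i(0)$ for $i>n-r$. While $j<r$ and $k<r$, do the following.

- If $|Q^1_{jk}|\ge|Q^0_{jk}|$, find $\tilde\lambda_{j+1}$ from the $r$ equations $\tilde\lambda_{j+1}'\tilde f_t=\check\mu_{j+1,t}$, $t=s+k-r+1,\dots,s+k$. Increase $j$ by one.
- Otherwise, find $\tilde f_{s+k+1}$ from the $r$ equations $\tilde\lambda_i'\tilde f_{s+k+1}=\check\mu_{i,s+k+1}$, for $i\le j$ and $i>n-r+j$. Increase $k$ by one.

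Each cell used lies in $\mathcal B_1$ or in the corner $\mathcal C^d_{jk}$, with $d=1$ in the first case and $d=0$ in the second. In $\mathcal B_1$, set $\check\mu_{it}=\check\lambda_i(1)'\check f_t$. In the corner, $\check\mu_{it}$ is the fitted value from regressing $Y_{it}$ on $\check\lambda_i(d)\otimes\check f_t$ over $\bar Q^d_{jk}$. Fitted values are unique even if these regressors are collinear.

If the loop ends with $k=r$, define $\hat A$ by $\hat A\check f_t=\tilde f_t$ for $s<t\le s+r$. If it ends with $j=r$, define $\hat A$ by $\tilde\lambda_i'\hat A=\check\lambda_i(1)'$ for $i\le r$.

Changing the normalization in either block of Step 1 only rotates $\hat\theta$, and leaves $\hat\tau$ and $\hat V$ unchanged. We may therefore choose the normalizations freely in the proof.

### B.3. Assumptions

The design and $\theta$ may vary with $(n,T)$.

**Assumption 1 (Design).** We have $g_1\ge1$ and $s<T$. Every nonempty spell has at least $cT$ dates. Also $n,T\to\infty$ and $L=o(\min(n,T))$.

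**Assumption 2 (Factors and loadings).**

(a) All factors and loadings have norm at most $C$.

(b) The average of $f_tf_t'$ is at least $cI$ over every spell, and over every interval of $r$ or more dates that contains $s$ or $s+1$.

(c) Let $0\le k_1\le m$ and $0\le k_0\le n-m+1$, with $k_0+k_1\ge r$. Collect $\lambda_i(1)$ for the first $k_1$ units and $\lambda_i(0)$ for the last $k_0$ units. The average outer product of these vectors is at least $cI$.

**Assumption 3 (Errors).** The $\varepsilon_{it}$ are independent, with mean zero, variance at least $c$, and $E\exp(\varepsilon_{it}^2/C)\le2$.

**Remark 2.** Fix the design. Suppose the factors are bounded, stationary, and ergodic, with $r$ consecutive values almost surely linearly independent. Suppose the pairs $(\lambda_i(0),\lambda_i(1))$ are bounded and i.i.d., with marginal densities. Then Assumption 2 holds with probability arbitrarily close to one for small $c$. The law of large numbers handles the long sets, and only finitely many short sets remain. The assumption excludes factors so smooth that consecutive values become collinear.

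Assumption 2 persists, with other constants, on a sup-norm ball $\mathcal N$ of fixed small radius around $\theta$.

We use three standard consequences of Assumptions 1 and 3 (Vershynin, 2018, Theorems 4.4.5, 2.6.3, and 2.8.1, with union bounds).

- The error matrix has spectral norm $O_p(\sqrt n+\sqrt T)$.
- Polynomially many linear forms $v'\varepsilon$ are simultaneously $O_p(\|v\|\sqrt L)$. This remains true when each $v$ is independent of the errors it multiplies.
- All row and column averages of $\varepsilon_{it}^2$ are $O_p(1)$.

### B.4. Proof of Proposition 2

The proof rests on four lemmas.

**Lemma 1 (Corner inequality).** *Under Assumption 2, for every $r\times r$ matrix $B$ and every $(i_0,t_0)\in\mathcal C^d_{jk}$,*
$$
\sum_{(i,t)\in\bar Q^d_{jk}}(\lambda_i(d)'Bf_t)^2\ \ge\ c\,|\bar Q^d_{jk}|\,(\lambda_{i_0}(d)'Bf_{t_0})^2 .
$$

*Proof.* Each nonempty row of $\bar Q^d_{jk}$ is an interval $\mathcal T$ that contains $t_0$ and either $s$ or $s+1$. For every vector $v$,
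$$
\sum_{t\in\mathcal T}(v'f_t)^2\ge c|\mathcal T|(v'f_{t_0})^2 .
$$
For $|\mathcal T|\ge r$ this follows from Assumption 2(a,b). For $|\mathcal T|<r$, keep only the term $t=t_0$. We may thus replace every $f_t$ in the sum by $f_{t_0}$, losing a constant factor.

Each nonempty column is an initial segment of the units if $d=1$, and a final segment if $d=0$. It contains $i_0$. The same argument with Assumption 2(c) replaces $\lambda_i(d)$ by $\lambda_{i_0}(d)$. ∎

The next lemma is a uniform version of the expansion in Bai (2003).

**Lemma 2 (Blockwise principal components).** *Write block $\mathcal B_d$ as $X=\Lambda F'+E$. Let $E_t$ be column $t$ of $E$, and put $\eta_t=(\Lambda'\Lambda)^{-1}\Lambda'E_t$. Under a suitable normalization,*
$$
\check f_t-f_t=R_df_t+\eta_t+O_p(\delta^2),\qquad \check\lambda_i(d)-\lambda_i(d)=O_p(\delta),
$$
*where $R_d=O_p(\delta)$ and $\eta_t=O_p(\delta)$.*

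*Proof.* The singular values of $\Lambda$ and $F$ have orders $\sqrt n$ and $\sqrt T$. The best rank-$r$ approximation $\check X$ satisfies $\|\check X-\Lambda F'\|\le2\|E\|$. Take
$$
\check\Lambda=\check XF(F'F)^{-1},\qquad \check F=\check X'\check\Lambda(\check\Lambda'\check\Lambda)^{-1}.
$$
Then $\|\check\Lambda-\Lambda\|=O_p(\sqrt n\delta)$ and $\|\check F-F\|=O_p(\sqrt T\delta)$. With probability tending to one, $\check\Lambda$ has full rank and $\check X=\check\Lambda\check F'$. The normal equations give
$$
\check f_t=(\check\Lambda'\check\Lambda)^{-1}\check\Lambda'(\Lambda f_t+E_t),\qquad
\check\Lambda'E_t=(\check F'\check F)^{-1}\check F'(F\Lambda'+E')E_t .
$$

We have $\|E_t\|^2=O_p(n)$ and $\Lambda'E_t=O_p(\sqrt{nL})$. Conditioning on $E_t$ gives
$$
\max_{u\ne t}|E_u'E_t|=O_p(\sqrt{nL}),\qquad \sum_{u\ne t}f_uE_u'E_t=O_p(\sqrt{nTL}).
$$
Hence $\|E'E_t\|$ and $\|F'E'E_t\|$ are both $O_p(n+\sqrt{nTL})=O_p(n\sqrt T\delta)$. Writing $\check F=F+(\check F-F)$ yields $\check F'E'E_t=O_p(nT\delta^2)$, and so $\check\Lambda'E_t=\Lambda'E_t+O_p(n\delta^2)$.

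The factor expansion follows with $R_d=(\check\Lambda'\check\Lambda)^{-1}\check\Lambda'\Lambda-I$. The transposed argument gives the bound for the loadings. ∎

**Lemma 3 (Initial estimator).** *We have $\|\hat\theta-\theta\|_\infty=O_p(\nu)$ and, in sup norm,*
$$
\hat\theta-\theta=\Xi\varepsilon+\sum_{l=1}^{2r^2}x_lh_l+O_p(\nu^2).
$$
*The matrix $\Xi$ is nonrandom, with entries $O(\delta^2)$ and row norms $O(\delta)$. The $h_l$ are nonrandom with $\|h_l\|_\infty\le C$, and $x_l=O_p(\nu)$.*

*Proof.* By Lemma 2, with probability tending to one, Lemma 1 applies to the Step 1 estimates. A corner fitted value in Appendix B.2 equals $v'Y$, where $v$ is a row of a projection matrix. Its squared norm is the leverage of the corner cell, so
$$
\|v\|^2=\sup_B\frac{(\check\lambda_{i_0}(d)'B\check f_{t_0})^2}{\sum_{\bar Q^d_{jk}}(\check\lambda_i(d)'B\check f_t)^2}\le\frac{C}{|\bar Q^d_{jk}|}.
$$
Thus $\|v\|_1\le C$. The loop selects $d$ with $|Q^d_{jk}|\ge M/2$, so also $\|v\|^2\le C/M$.

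On the staircase, $Y_{it}=\check\lambda_i(d)'\check f_t+O_p(\delta)+\varepsilon_{it}$, and the regression reproduces the first term exactly. The staircases are disjoint from the blocks, so their errors are independent of $v$. Therefore every $\check\mu_{it}$ used equals $\mu_{it}+O_p(\nu)$.

At the true values, each linear system in Appendix B.2 has a bounded inverse, by Assumption 2. Induction over the at most $2r$ systems gives $\hat A=I+O_p(\nu)$. After redefining $R_1$,
$$
\hat f_t-f_t=R_{D_{mt}}f_t+\eta_t+O_p(\nu^2),\qquad R_0,R_1=O_p(\nu).
$$

For a spell of unit $i$ with loading $\lambda$, and with sums taken over that spell,
$$
\hat\lambda-\lambda=\Big(\sum\hat f_t\hat f_t'\Big)^{-1}\sum\hat f_t\{\varepsilon_{it}-\lambda'(\hat f_t-f_t)\}.
$$
Here $T^{-1}\sum|\varepsilon_{it}|=O_p(1)$, $T^{-1}\sum f_t\varepsilon_{it}=O_p(\delta)$, and $T^{-1}\sum f_t\eta_t'=O_p(\delta^2)$. Also $T^{-1}\sum\eta_t\varepsilon_{it}=O_p(\delta^2)$. Indeed, unit $i$'s own term in $\eta_t$ contributes $O_p(1/n)$, and the other terms contribute $O_p(\sqrt{L/(nT)})$ by independence. Hence
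$$
\hat\lambda-\lambda=\Big(\sum f_tf_t'\Big)^{-1}\sum f_t\{\varepsilon_{it}-\lambda'R_{D_{mt}}f_t\}+O_p(\nu^2).
$$
Let $\Xi\varepsilon$ collect the $\eta_t$ and the terms $(\sum f_tf_t')^{-1}\sum f_t\varepsilon_{it}$. Let the $x_l$ be the entries of $R_0$ and $R_1$. ∎

The last lemma is the main step. The nonzero eigenvalues of $Z'Z$ can have very different orders, but the weights remain absolutely summable and smooth.

For a matrix function $\Psi(\vartheta)$ on $\mathcal N$ and a fixed nonnegative array $\bar\Psi$, write $\Psi\prec\bar\Psi$ if $\Psi$ and its first two directional derivatives are bounded entrywise by $C\bar\Psi$, for all directions with $\|h\|_\infty\le1$. This relation is preserved under sums and matrix products.

**Lemma 4 (Weights).** *On $\mathcal N$ we have $Z'w=\nabla\tau$ and $w\prec\bar w$, where $\bar w$ is nonrandom and*
$$
\|\bar w\|_1\le C,\qquad \|\bar w\|_\infty\le C\rho^2,\qquad \|\bar w\|\le C\rho .
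$$

*Proof.* All quantities are evaluated at an arbitrary point of $\mathcal N$.

*(i) Reparametrization.* Given a direction $h=(\dot\lambda,\dot f)$, regress $\dot f_t$ on $f_t$ on each side of $s$. This gives matrices $B_0,B_1$ with
$$
\dot f_t=B_{D_{mt}}f_t+b_t,\qquad \sum_{t\le s}b_tf_t'=\sum_{t>s}b_tf_t'=0. \tag{B.1}
$$
Put $a_{id}=\dot\lambda_i(d)+B_d'\lambda_i(d)$ and $B=B_1-B_0$. Substitution gives
$$
(Zh)_{it}=a_{iD_{it}}'f_t+\lambda_i(D_{it})'b_t+(D_{mt}-D_{it})\lambda_i(D_{it})'Bf_t, \tag{B.2}
$$
$$
\nabla\tau'h=(\bar a_1-\bar a_0)'\bar f+\Delta'\bar b-\bar\lambda(0)'B\bar f. \tag{B.3}
$$
Every $(a,b,B)$ that satisfies the constraint in (B.1) arises from a unique $h$ with $B_0=0$.

*(ii) A basis for $B$.* The matrices $(\lambda_{l+1}(1)'\ell_j)_{l,j}$ and $(f_{s+l-r+1}'\phi_k)_{l,k}$, with indices from $0$ to $r-1$, are triangular. By Assumption 2, their diagonals are bounded away from zero. So $(\ell_j)$ and $(\phi_k)$ are bases with bounded dual bases $(\ell_j^*)$ and $(\phi_k^*)$. Choosing $\ell_j$ and $\phi_k$ as normalized cofactor vectors gives $\ell_j,\phi_k\prec1$.

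Write $B=\sum\beta_{jk}\ell_j\phi_k'$, so that $\beta_{jk}=\ell_j^{*\prime}B\phi_k^*$. Write the three terms of (B.2) as $Z_1a+Z_2b+Z_3\beta$. Column $(j,k)$ of $Z_3$ vanishes outside $Q_{jk}$ throughout $\mathcal N$, so it is $\prec1_{Q_{jk}}$.

The vector $\ell_j^*$ is orthogonal to $\ell_{j+1},\dots,\ell_{r-1}$. By counting dimensions, it lies in the span of $\lambda_1(1),\dots,\lambda_{j+1}(1)$. It is also orthogonal to $\ell_0,\dots,\ell_{j-1}$, so it lies in the span of $\lambda_{n-r+1+j}(0),\dots,\lambda_n(0)$. Likewise, $\phi_k^*$ lies in the span of $f_{s+k-r+1},\dots,f_s$ and in the span of $f_{s+1},\dots,f_{s+k+1}$. All coefficients are bounded, by Assumption 2.

Thus, for either value of $d$, $\beta_{jk}$ is a bounded linear combination of the numbers $\lambda_i(d)'Bf_t$ over $\mathcal C^d_{jk}$. Lemma 1 gives $|Q^d_{jk}|\beta_{jk}^2\le C\|Z_3\beta\|^2$ for $d=0,1$. Therefore
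$$
\sum N_{jk}\beta_{jk}^2\le C\|Z_3\beta\|^2. \tag{B.4}
$$

*(iii) Stability.* For $b$ satisfying the constraint in (B.1), we claim that
$$
T\|a\|^2+n\|b\|^2+\sum N_{jk}\beta_{jk}^2\le C\|y\|^2,\qquad y=Z_1a+Z_2b+Z_3\beta. \tag{B.5}
$$
On each block $\mathcal B_d$, the term $Z_3\beta$ vanishes, and the constraint makes $Z_1a$ and $Z_2b$ orthogonal. Assumption 2 then bounds
$$
n\|b\|^2+T\sum_{i\ge m}\|a_{i0}\|^2+T\sum_{i\le m}\|a_{i1}\|^2
$$
by $C\|y\|^2$. The remaining spells contain no discordant cell. On them $Z_1a=y-Z_2b$, which bounds the rest of $T\|a\|^2$. It follows that $\|Z_3\beta\|\le C\|y\|$, and (B.4) gives (B.5).

In particular, $Zh=0$ implies $\nabla\tau'h=0$, by (B.3). So $Z'w=\nabla\tau$. Moreover, for any data $y$, the number $w'y$ is (B.3) evaluated at the constrained least-squares coefficients $(a,b,\beta)$.

*(iv) Regression on $Z_1$ and $Z_2$.* Index pairs of cells by $(i,t)$ and $(l,u)$. Put $A_1=(Z_1'Z_1)^{-1}Z_1'$ and $P=Z_1A_1$. Both are $\prec1_{i=l}/T$, and $Z_2\prec1_{t=u}$.

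The constraint in (B.1) reads $\Pi b=0$ for an orthogonal projection $\Pi\prec1/T$. Define
$$
H=n^{-1}(I-\Pi)Z_2'(I-P)Z_2(I-\Pi)+\Pi .
$$
By (B.5), $H\ge cI$. Also $H=H_0+H_1$, where $H_1\prec1/T$ and $H_0=Z_2'Z_2/n$ is block diagonal with well-conditioned $r\times r$ blocks. The rows of $H_1$ have norm $O(T^{-1/2})$. The identity
$$
H^{-1}=H_0^{-1}-H_0^{-1}H_1H_0^{-1}+H_0^{-1}H_1H^{-1}H_1H_0^{-1}
$$
then shows that $H^{-1}-H_0^{-1}$ has entries $O(1/T)$. Differentiating the inverse gives $H^{-1}\prec1_{t=u}+1/T$.

The constrained regression of $y$ on $(Z_1,Z_2)$ has coefficients $b=A_2y$ and $a=A_1(I-Z_2A_2)y$, and residual $Wy$, where
$$
A_2=n^{-1}H^{-1}(I-\Pi)Z_2'(I-P)\prec\frac{1_{t=u}+1/T}{n},
$$
$$
W=(I-P)(I-Z_2A_2)\prec\bar W:=\Big(1_{i=l}+\frac1n\Big)\Big(1_{t=u}+\frac1T\Big).
$$
The rows and columns of $\bar W$ sum to 4. Let $w_0'y$ be the first two terms of (B.3) at these coefficients. Then
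$$
w_0\prec\bar w_0:=\frac{1_{i\in\mathcal I}}{|\mathcal I|T}+\frac{1_{t\in\mathcal J}}{n|\mathcal J|}+\frac1{nT},\qquad \|\bar w_0\|_1=3.
$$

*(v) Adding $Z_3$.* Put $G=Z_3'WZ_3$ and $N=\operatorname{diag}(N_{jk})$. Since $WZ_3\prec1$ and column $(j,k)$ of $Z_3$ is $\prec1_{Q_{jk}}$, we have $N^{-1}G\prec1$. By (B.5), $G\ge cN$, so $\det(N^{-1}G)\ge c^{r^2}$. Cramer's rule gives $G^{-1}N\prec1$.

In the full regression, $\beta=G^{-1}Z_3'Wy$. The coefficients $(a,b)$ are those of (iv) applied to $y-Z_3\beta$. With $\boldsymbol\kappa=(\kappa_{jk})$, equation (B.3) gives
$$
w'=w_0'-(w_0'Z_3+\boldsymbol\kappa')\,(G^{-1}N)\,N^{-1}Z_3'W .
$$
The first factor in parentheses is $\prec1$. Hence
$$
w-w_0\prec\bar w_1:=\sum_{j,k}\bar W1_{Q_{jk}}/N_{jk},\qquad \|\bar w_1\|_1=4r^2,\quad \|\bar w_1\|_\infty\le4r^2/M. \tag{B.6}
$$
Take $\bar w=\bar w_0+\bar w_1$, and use $M\le nT$ and $\|\bar w\|^2\le\|\bar w\|_1\|\bar w\|_\infty$. ∎

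**Proof of Proposition 2.** (a) With probability tending to one, $\hat\theta\in\mathcal N$. Put $h=\theta-\hat\theta$. Both $\mu$ and $\tau$ are homogeneous quadratic functions of the parameter, and $Z(\hat\theta)'\hat w=\nabla\tau(\hat\theta)$. We therefore have the identity
$$
\hat\tau-\tau=\hat w'\varepsilon+\hat w'\mu(h)-\tau(h).
$$
By Lemmas 3 and 4, the last two terms are $O_p(\nu^2)$.

It remains to bound $(\hat w-w)'\varepsilon$. Index cells by $\omega$, and let $\dot w_\omega[\cdot]$ be the derivative of $w_\omega$ at $\theta$. Taylor's theorem and the same lemmas give
$$
\hat w_\omega-w_\omega=\dot w_\omega[\Xi\varepsilon]+\sum_lx_l\dot w_\omega[h_l]+\bar w_\omega O_p(\nu^2).
$$
Multiply by $\varepsilon_\omega$ and sum over $\omega$.

- The third term contributes $O_p(\nu^2)\sum\bar w_\omega|\varepsilon_\omega|=O_p(\nu^2)$.
- The second contributes $O_p(\nu\rho)$, because each $\sum_\omega\dot w_\omega[h_l]\varepsilon_\omega$ has mean zero and variance $O(\rho^2)$.
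- The first gives a quadratic form $\sum q_{\omega\xi}\varepsilon_\omega\varepsilon_\xi$ with nonrandom coefficients. The entries of $\Xi$ are $O(\delta^2)$, so $|q_{\omega\omega}|\le C\bar w_\omega\delta^2$. Its rows have norm $O(\delta)$, so $\sum_\xi q_{\omega\xi}^2=\sup_{\|y\|=1}\dot w_\omega[\Xi y]^2\le C\bar w_\omega^2\delta^2$. The form thus has mean $O(\delta^2)$ and variance $O(\rho^2\delta^2)$.

Since $\rho\le C\nu$, the expansion follows.

Lemma 4 gives $V\le C\rho^2$. For the lower bound, $V\ge c\|w\|^2\ge c(\nabla\tau'h)^2/\|Zh\|^2$ for every direction $h$. Use the following three directions.

- Take $a=b=0$ and $B=\ell_j\phi_k'$ at the minimizing pair. Then $|\nabla\tau'h|=|\kappa|$ and $\|Zh\|^2\le CM$.
- Take $\dot\lambda_i(1)=\bar f$ for $i\in\mathcal I$, and zero elsewhere. Then $\nabla\tau'h=\|\bar f\|^2$ and $\|Zh\|^2\le C|\mathcal I|T\|\bar f\|^2$.
- Take $\dot f_t=\Delta$ for $t\in\mathcal J$, and zero elsewhere. Then $\nabla\tau'h=\|\Delta\|^2$ and $\|Zh\|^2\le Cn|\mathcal J|\|\Delta\|^2$.

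(b) We have $\|w\|_\infty\le C\nu^2=o(V^{1/2})$. Lyapunov's theorem gives $V^{-1/2}w'\varepsilon\Rightarrow N(0,1)$, and Chebyshev's inequality gives $\sum w_\omega^2\varepsilon_\omega^2/V\to_p1$. Also $|\hat w_\omega-w_\omega|\le\bar w_\omega O_p(\nu)$ and $\|\hat\varepsilon-\varepsilon\|_\infty=O_p(\nu)$. By the triangle inequality,
$$
\Big|\hat V^{1/2}-\Big(\sum w_\omega^2\varepsilon_\omega^2\Big)^{1/2}\Big|=O_p(\nu\rho)=o_p(V^{1/2}).
$$
Slutsky's theorem completes the argument.

(c) Define $w^{\rm reg}$ and $w^f$ by
$$
w^{{\rm reg}\,\prime}y=f_t'\{(A_1y)_{i1}-(A_1y)_{i0}\},\qquad w^{f\prime}y=\Delta'(H_0^{-1}Z_2'y/n)_t .
$$
These are the weights of the two infeasible estimators. By part (iv) of Lemma 4, both $A_1Z_2A_2$ and $A_2-H_0^{-1}Z_2'/n$ have entries $O(1/(nT))$. Together with (B.6), this gives $\|w-w^{\rm reg}-w^f\|=O(M^{-1/2})$. The supports of $w^{\rm reg}$ and $w^f$ share at most the cell $(i,t)$, so the covariance of the two linear forms is $O(1/(nT))$. Both vectors have norm $O(\rho)$, and the claim follows. ∎

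## Appendix C. Proof of Proposition 3

(a) Apply (3.1) with $u=s$, $\ell=\ell_j$, and $\phi=\phi_k$ at the minimizing pair, and with a fixed small $x\neq0$. The new parameter $\vartheta$ satisfies $\|\vartheta-\theta\|_\infty\le C|x|\le\eta$. The means change only on $Q_{jk}$, so $\|\mu(\vartheta)-\mu(\theta)\|^2\le Cx^2M$ is bounded. The total variation distance between the two Gaussian laws therefore stays away from one. The targets differ by $|x\kappa|$, which stays away from zero. No estimator can be consistent under both.

(b) Fix $K$. By Lemma 4, $\|\vartheta-\theta\|_\infty\le CK\nu$ implies
$$
\|w(\vartheta)-w\|=O(\nu\rho)=o(\|w\|). \tag{C.1}
$$
On this ball, let $h(\vartheta)$ be the direction with $B_0=0$ that solves $Z(\vartheta)h=w(\vartheta)/\|w(\vartheta)\|$. It is smooth in $\vartheta$ by the formulas in Lemma 4. By (B.5), $\|h(\vartheta)\|_\infty\le C\nu$.

Hence the equation $d\vartheta_x/dx=h(\vartheta_x)$, $\vartheta_0=\theta$, has a solution on $|x|\le K$, with $\|\vartheta_x-\theta\|_\infty\le CK\nu$. Along it,
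$$
\frac{d\mu}{dx}=\frac{w(\vartheta_x)}{\|w(\vartheta_x)\|},\qquad \frac{d\tau}{dx}=\|w(\vartheta_x)\| .
$$
By (C.1), uniformly in $|x|\le K$,
$$
\Big\|\mu(\vartheta_x)-\mu(\theta)-\frac{xw}{\|w\|}\Big\|\to0,\qquad \frac{\tau(\vartheta_x)-\tau(\theta)}{\|w\|}-x\to0 .
$$
Up to vanishing total variation distance, and by sufficiency, the problem is that of estimating $x$ from a single $N(x,\sigma^2)$ observation.

Give $x$ the uniform prior on $[-K,K]$. The observation falls outside $[-K,K]$ with probability $O(1/K)$. For any observed value, the normal density integrates to at most $1-2\Phi(-z')$ over any $x$-interval of length $2z'\sigma$. So any estimator, possibly randomized, lies within $z'\sigma$ of $x$ with probability at most $1-2\Phi(-z')+O(1/K)$. Since $V^{1/2}=\sigma\|w\|$, the lower bound follows on taking $z'>z$, letting $K\to\infty$, and then letting $z'\downarrow z$.

Finally, Proposition 2 applies along every sequence $\vartheta$ with $\|\vartheta-\theta\|_\infty\le K\nu$. By (C.1), the variance along such a sequence is $V(1+o(1))$. Hence $\hat\tau$ attains the bound. ∎

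## References

Agarwal, A., D. Shah, and D. Shen (2020): "Synthetic Interventions," arXiv:2006.07691.

Athey, S., M. Bayati, N. Doudchenko, G. Imbens, and K. Khosravi (2021): "Matrix Completion Methods for Causal Panel Data Models," *Journal of the American Statistical Association*, 116.

Bai, J. (2003): "Inferential Theory for Factor Models of Large Dimensions," *Econometrica*, 71.

Bai, J., and S. Ng (2021): "Matrix Completion, Counterfactuals, and Factor Analysis of Missing Data," *Journal of the American Statistical Association*, 116.

Bai, J., and P. Wang (2026): "Causal Inference Using Factor Models," arXiv:2606.29691.

Bishop, W. E., and B. M. Yu (2014): "Deterministic Symmetric Positive Semidefinite Matrix Completion," *Advances in Neural Information Processing Systems*, 27.

Botosaru, I., R. Giacomini, and M. Weidner (2023): "Forecasted Treatment Effects with Short Panels," arXiv:2309.05639.

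Callaway, B., and P. H. C. Sant'Anna (2021): "Difference-in-Differences with Multiple Time Periods," *Journal of Econometrics*, 225.

Chen, Y., X. Xi, and C. L. Yu (2024): "Entry-Specific Matrix Estimation under Arbitrary Sampling Patterns through the Lens of Network Flows," arXiv:2409.03980.

Goodman-Bacon, A. (2021): "Difference-in-Differences with Variation in Treatment Timing," *Journal of Econometrics*, 225.

Jochmans, K., and M. Weidner (2019): "Fixed-Effect Regressions on Network Data," *Econometrica*, 87.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

Xu, Y. (2017): "Generalized Synthetic Control Method: Causal Inference with Interactive Fixed Effects Models," *Political Analysis*, 25.

Yan, Y., and M. J. Wainwright (2024): "Entrywise Inference for Missing Panel Data: A Simple and Instance-Optimal Approach," arXiv:2401.13665.

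Zheng, R., and M. Tang (2024): "Chain-linked Multiple Matrix Integration via Embedding Alignment," arXiv:2412.02791.
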